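# The Loss Floor of Quantile Coupling under Resampled Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Coupling Flow Matching (QC-FM; Kim, Cho and Kim, 2026) builds the noise for each data point from its ranks along $k$ random directions. Its main theorem lowers the irreducible regression loss, or *floor*, for one fixed frame and population quantiles. Training uses a different coupling: frames are redrawn and hidden from the network, ranks come from $M$ anchors, and only a fraction $p$ of the pairs is coupled. We determine the floor of this coupling to first order, with a two-sided nonasymptotic error bound. The bound holds for every data law on $\mathbb R^d$ with finite variance, every $M$, and $k\le c\sqrt d/\log^2 d$. With uniform time sampling, the floor falls by **half of the transport-cost gain**, less an explicit radial term. This gives a strict improvement over independent pairing for compressible data and for thin-shell data. Some hypothesis on the data is necessary: for every $M\ge10$, there is a mixture of two Gaussians on which the training coupling raises the floor. A simple modification of the sampler removes this failure. The range of $k$ is optimal up to logarithms.

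## 1 Introduction

A Flow Matching (FM) model learns a velocity field by least squares on segments joining noise to data (Lipman et al., 2023; Liu et al., 2023). Segments with different velocities can pass through the same point, so even the best field incurs a loss. Lowering this floor is a standard reason to replace the independent coupling, called the Baseline, by a structured one.

Kim, Cho and Kim (2026), cited below as KCK, introduced QC-FM as an inexpensive structured coupling. Their main result (KCK, Theorem 2) fixes a frame of $k$ directions and uses exact population quantiles. It shows that the floor drops by at least the Baseline's irreducible variance along those directions.

As KCK point out, that theorem does not cover the coupling on which the network is trained. Hiding the frame adds a nonnegative term to the floor (their Proposition A.8). They show that the gain outweighs this term only for isotropic Gaussian data, with population quantiles and no independent pairs (their Proposition A.10).

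This paper treats frame resampling, finite batches and hybrid completion together. It makes three contributions.

- **A formula for the training floor.** Theorem 1 gives a two-sided expansion for every data law with finite variance. It covers both hybrids of KCK.
- **Strict improvement.** Theorem 2 shows that QC-FM-Mixture beats the Baseline on two broad classes of data and identifies the size of the gap. On compressible data this gap exceeds the mean fixed-frame guarantee of KCK by an unbounded factor. A norm-balanced variant needs only a moment condition.
- **Limits.** Theorem 3 shows that the fixed-frame conclusion is false in general after resampling. It also shows that the first-order law breaks down at $k\asymp\sqrt d$.

## 2 Related Work

**Floors of structured couplings.** Pooladian et al. (2023) and Tong et al. (2024) introduced minibatch optimal transport (OT) into FM, and Boïté et al. (2026) give convergence rates for the averaged plan. Chen and Levine (2026) bound the floor by the excess transport cost, which yields a strict improvement for couplings close enough to OT. Lin et al. (2026) obtain non-crossing paths from a fixed quantile tree built on the whole dataset. The couplings studied here are close to independence, where those arguments do not determine the sign of the gain. Helbling et al. (2026) study the Baseline floor in a spiked Gaussian model.

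**Estimation in Gaussian noise.** Our starting identity (5) is a Hopf–Cole form of the heat equation. Its Gaussian mean is the pointwise I-MMSE relation (Guo et al., 2005; Kong et al., 2023; see also Venkat and Weissman, 2012). We use its nonconstant Hermite components. Lemma A.1(c) is a standard martingale estimate from filtering and stochastic localization (Eldan, 2013).

**Random subspaces.** Klartag and Regev (2011) studied averages over random subspaces using spherical harmonics and hypercontractivity; see also Grupel (2018). Lemma A.3 adapts that strategy to codes that depend arbitrarily on the subspace. The thin-shell condition in Theorem 2(b) comes from Diaconis and Freedman (1984).

## 3 Method

### 3.1 Preliminaries: Flow Matching

Let $X\sim p_1$ have mean $m$ and total variance $T=\mathbb E\|X-m\|^2\in(0,\infty)$, and put $\sigma=\sqrt{T/d}$. Write $\gamma_d=\mathcal N(0,I_d)$ and $\pi^{\rm ind}=\gamma_d\otimes p_1$. For a coupling $\pi=\operatorname{Law}(e,X)$, let $x_t=(1-t)e+tX$ and $Y=X-e$. The floor under a time density $q$ is
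$$\mathcal L_q(\pi)=\int_0^1q(t)\,\mathbb E\|Y-\mathbb E[Y\mid x_t]\|^2\,dt .$$
We take $q\in C^1[0,1]$ and set
$$\|q\|_*=\max_t\big(q+t(1-t)|q'|\big)+\int_0^1|q'|.$$
The subscript $1$ denotes the uniform density.

Put $r=t/(1-t)$ and $w(r)=q(t)$. Since $Y=(X-x_t)/(1-t)$,
$$\mathcal L_q(\pi)=\int_0^\infty w(r)\,\mathcal E^\pi(r)\,dr,\qquad \mathcal E^\pi(r):=\mathbb E\|X-\mathbb E[X\mid rX+e]\|^2\le\min\Big(T,\frac{\mathbb E\|e\|^2}{r^2}\Big).\tag{1}$$

For the Baseline, let $N\sim\gamma_d$ be independent of $X$, and write
$$W_r=rX+N,\quad m_r=\mathbb E[X\mid W_r],\quad \Sigma_r=\operatorname{Cov}(X\mid W_r),\quad \mathcal E=\mathcal E^{\pi^{\rm ind}}.$$
The normalized Baseline floor is $\lambda=\mathcal L_1(\pi^{\rm ind})/(d\sigma)$. By (1), $\lambda\le2$.

### 3.2 The Training Coupling

The following construction is due to KCK. Draw a Haar frame $U=[u_1,\dots,u_k]$ and $M\ge2$ independent data points, called anchors. An anchor $X$ whose projection on $u_j$ has rank $i$ receives the code
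$$Z_j=g_i:=\Phi^{-1}\big((i-\tfrac12)/M\big).$$
Ties are broken at random. The case $M=\infty$ uses population quantiles, randomized at atoms. With $P_U^\perp=I-UU^\top$, the source is
$$e=UZ+P_U^\perp\epsilon,\qquad\epsilon\sim\gamma_d.\tag{2}$$

Let $\bar\pi_{k,M}$ be the law of $(e,X)$, averaged over the frame and the other anchors. QC-FM-Mixture trains on
$$\pi^{\rm mix}=p\,\bar\pi_{k,M}+(1-p)\,\pi^{\rm ind},$$
where $p$ is the fraction of anchors in the batch. We write $\bar C_M=\mathbb E[Z_1\,u_1^\top X]$ and $s_M=\mathbb EZ_1^2$.

### 3.3 Subspace Couplings

A **subspace coupling of rank $k$** is any coupling of the form (2) with the following properties. The frame $U$ is Haar and independent of $X$, the noise $\epsilon$ is independent of $(X,U,Z)$, and
$$\mathbb E\exp\big(\|Z\|^2/(8k)\big)\le2.\tag{3}$$
The code $Z$ may depend arbitrarily on $X$, $U$ and further randomness. There are three examples of interest.

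**Anchors.** The functions $(\Phi^{-1})^2$ and $\exp((\Phi^{-1})^2/8)$ are convex, so their midpoint sums are at most their integrals. Thus $s_M\le1$ and $\mathbb E\exp(Z_j^2/8)\le2/\sqrt3$. Jensen's inequality over $j$ gives (3) for $\bar\pi_{k,M}$.

**QC-FM-Adjacency.** This hybrid of KCK assigns fresh Gaussian vectors bijectively to the non-anchors, using only projections on $U$. The complement coordinates therefore remain independent Gaussians. The code of a uniformly chosen pair is either an anchor code or has law $\gamma_k$, so (3) holds.

**Norm-balanced anchors.** For finite $M$, we propose appending $k'=\lceil g_M^2\rceil k$ columns to the Haar frame. Given the $k$ rank codes $Z$, the new codes are independent centered Gaussians with variance $1+(k-\|Z\|^2)/k'\in[0,2]$. This leaves $\mathbb E[e\mid X]$ unchanged and makes $\mathbb E[\|e\|^2\mid X]=d$. Condition (3) holds at rank $k+k'$, because its left side is at most $\sqrt2\exp(1/8)$.

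## 4 Theoretical Analysis

Two conditional moments of the source govern the floor:
$$\beta(x)=\mathbb E[e\mid X=x],\qquad\theta(x)=\frac1d\,\mathbb E\big[\|e\|^2\mid X=x\big]-1 .$$
With $\kappa(r)=\mathbb E\langle\beta(X),X-m_r\rangle$, define the *alignment term* and the *radial term* by
$$\Gamma_q=w(0)\kappa(0)+\int_0^\infty w'\kappa\,dr,\qquad \Theta_q=\frac12\int_0^\infty(rw)'\,\mathbb E[\theta(X)\operatorname{tr}\Sigma_r]\,dr .$$

**Theorem 1 (The floor under resampled frames).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, and let $p_1$ have finite positive variance. Let $\pi$ be a subspace coupling of rank $1\le k\le c\sqrt d/\log^2d$. For $p\in[1/d,1]$, put $\pi_p=p\pi+(1-p)\pi^{\rm ind}$. Then*
$$\Big|\mathcal L_q(\pi^{\rm ind})-\mathcal L_q(\pi_p)-p(\Gamma_q-\Theta_q)\Big|\le C\|q\|_*\;pk\sigma\cdot k\sqrt{\frac{\log d}{d}} .\tag{4}$$

For uniform time, $\Gamma_1=\mathbb E\langle e,X-m\rangle$. This is half the quadratic transport cost that $\pi$ saves over the product of its marginals. For anchors it equals $k\bar C_M$. The radial term is the price of giving larger noise to points that are harder to denoise. For fixed $q$, the error in (4) is $o(pk\sigma)$ as $d\to\infty$, throughout the allowed range of $k$.

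Write $\mathcal G_q=\mathcal L_q(\pi^{\rm ind})-\mathcal L_q(\pi^{\rm mix})$ for the gain of the training coupling.

**Theorem 2 (The training coupling beats the Baseline).** *Fix $q$ and $a>0$, and let $d\to\infty$. The law $p_1$ and the parameters $k$, $p$ and $M\in\{2,\dots,\infty\}$ may vary with $d$, subject to*
$$k=o(\sqrt d/\log^2d),\qquad p\ge1/d,\qquad\mathbb E\|X-m\|\ge a\sqrt T .$$
*Then $a\sigma/4\le\bar C_M\le\sigma$, and the following hold.*

**(a) Compressible data.** *If $\lambda\to0$, then*
$$\mathcal G_1=(1+o(1))\,pk\bar C_M,$$
*and $\mathcal G_q\ge(q(0)-o(1))\,pk\bar C_M$ for nondecreasing $q$. Moreover, $\lambda\le5\varepsilon$ whenever some discrete random vector $\tilde X$ has entropy at most $\varepsilon^2d$ and satisfies $\mathbb E\|X-\tilde X\|^2\le\varepsilon^2T$.*

**(b) Thin-shell data.** *Let $X'$ be an independent copy of $X$. Suppose $\|X-m\|^2/T\to1$ and $\langle X-m,X'-m\rangle/T\to0$ in probability. Then*
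$$\mathcal G_1=pk\Big(\bar C_M+\tfrac12(1-s_M)\lambda\sigma+o(\sigma)\Big).$$
*For general $q$, $\mathcal G_q\ge(\bar q-o(1))\,pk\bar C_M$, where $\bar q=T^{-1}\int w\,(-d\mathcal E)\ge\min q$.*

**(c) Norm balancing.** *If $M$ is fixed and finite and the anchors are norm-balanced, the gain estimates in (a) hold without the assumption $\lambda\to0$.*

The moment condition holds whenever $\mathbb E\|X-m\|^4\le T^2/a^2$. The entropy criterion in (a) covers training sets of $n$ points with $\log n=o(d)$, and small perturbations of them.

To compare with KCK, take $p=1$, $M=\infty$ and uniform time. The gap in their theorem has Haar average $\frac kd\mathcal L_1(\pi^{\rm ind})=\lambda k\sigma$. The gap in (a) is larger by a factor of at least $(a/4-o(1))/\lambda\to\infty$, although our network does not see the frame. Revealing $U$ can only lower the floor, so the larger guarantee also holds for the mean fixed-frame floor.

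**Theorem 3 (Limits of the improvement).**

**(a) Resampling can reverse the gain.** *For each $M\in\{10,11,\dots,\infty\}$ there are $\varepsilon,b>0$ such that the data law*
$$p_1=\varepsilon\,\mathcal N(0,I_d)+(1-\varepsilon)\,\mathcal N(0,\varepsilon^4I_d)$$
*has $\mathcal G_1=-(b+o(1))\,pk$ as $d\to\infty$, for all $k,p$ as in Theorem 2.*

**(b) The scale $\sqrt d$ is necessary.** *Let $X$ be a standard Gaussian on a line, so that $\lambda\to0$. If $p=1$ and $20\sqrt d\le k\le d$, then $\mathcal G_1\le\frac12k\bar C_M$.*

Part (a) includes $M=12$, the number of anchors in KCK's main Mixture experiments. For $M=\infty$ and $p=1$, every individual frame lowers the floor by their theorem, yet the average of these couplings raises it.

The proofs are in Appendix A. Theorem 1 rests on two facts. First, the Baseline loss integrated over time has an explicit linear component in the noise, and its higher components are small in $L^2$. Second, Haar averaging makes a subspace coupling nearly independent, apart from one linear and one radial correction.

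## 5 Discussion

Our results concern high dimension and $k$ below $\sqrt d$, whereas the fixed-frame theorem holds for all $k\le d$. We have not tracked the constants, so (4) does not certify a particular experimental configuration. Like the theorem of KCK, it controls the attainable loss and makes no claim about FID.

Two questions remain. One is the nonlinear regime $k\gtrsim\sqrt d$. The other is the sign of $\Gamma_q-\Theta_q$ in cases that Theorem 2 leaves open, including Adjacency and non-monotone time densities on compressible data.

## 6 Conclusion

With resampled frames and uniform time, the floor of quantile coupling falls, to first order, by half the transport gain less a radial term. That term is harmless for compressible and thin-shell data, but it can dominate for mixtures of scales. Balancing the source norm removes it and preserves the alignment gain.

# Appendix A: Proofs and Further Results

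The letter $C$ denotes absolute constants that may change from line to line. We take $c$ small, which forces $d$ to be large. Put $\delta=k/\sqrt d$. The norm $\|\cdot\|_Q$ is the $L^Q$ norm, with functions of $(x,y)$ evaluated at $(X,N)$.

In Sections A.1–A.5 we normalize $m=0$ and $T=1$, so that $k\sigma=\delta$. Translation changes nothing. Rescaling $X$ and $r$ inversely multiplies $\mathcal L_q,\Gamma_q,\Theta_q,\bar C_M$ and $\sigma$ by the same factor. It also preserves
$$\|q\|_*=\sup(w+r|w'|)+\int|w'|,$$
and our error bounds depend on $w$ only through this norm.

## A.1 Moment Bounds

**Lemma A.1.** *Let $A(r)=(\mathbb E\|\Sigma_r\|_F^2)^{1/2}$. For every subspace coupling:*

*(a) $\|\beta\|_{16}\le C\delta$ and $\|\theta\|_{16}\le Ck/d$.*

*(b) $\|m_r\|_{4/3}\le\sqrt r$ and $\|\operatorname{tr}\Sigma_r\|_{8/7}\le C\min(d^{1/4}r^{-1/2},\,d/r^{2})$.*

*(c) $\int_0^\infty2rA(r)^2\,dr\le1$.*

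*Proof.* (a) For a unit vector $v$ we have $\mathbb E\|U^\top v\|^2=k/d$. Cauchy–Schwarz then gives $\|\beta(X)\|^2\le\frac kd\mathbb E[\|Z\|^2\mid X]$. Also $\theta(X)=\mathbb E[\|Z\|^2-k\mid X]/d$. Both bounds follow from (3).

(b) Let $\phi$ be the density of $\gamma_d$. Since $\mathbb EX=0$ and $\int|\phi(y-v)-\phi(y)|\,dy\le\|v\|$,
$$\|m_r\|_1=\int\big\|\mathbb E[X(\phi(y-rX)-\phi(y))]\big\|\,dy\le r .$$
Interpolate with $\|m_r\|_2\le1$. Next, $\Sigma_r=r^{-2}\operatorname{Cov}(N\mid W_r)$ gives $\|\operatorname{tr}\Sigma_r\|_2\le Cd/r^2$. Interpolate with $\|\operatorname{tr}\Sigma_r\|_1\le1$.

(c) Observe $sX+B_s$, where $B$ is an independent Brownian motion. The posterior mean of $X$ is a martingale bounded by $1$ in $L^2$. For $s>0$ it is a smooth function of $(s,sX+B_s)$, whose spatial Jacobian is the posterior covariance. Its expected quadratic variation therefore has rate $A(\sqrt s)^2$, so $\int_0^\infty A(\sqrt s)^2ds\le1$. ∎

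## A.2 Hermite Components of the Baseline Loss

For $w\in C_c^1(0,\infty)$, define
$$G(x,y)=\int w(r)\,\|x-m_r(rx+y)\|^2dr,$$
where $m_r$ is viewed as a function of the observation. Let $G_n$ be the Hermite component of $G$ of degree $n$ in $y$.

**Lemma A.2.** *We have*
$$\mathbb E[NG\mid X]=-\int w'\,\mathbb E[X-m_r\mid X]\,dr,$$
$$\mathbb E[(\|N\|^2-d)G\mid X]=\int(rw)'\,\mathbb E[\operatorname{tr}\Sigma_r\mid X]\,dr,$$
$$\|G-G_0\|_2\le\int|w'|\,dr+\int(|w|+r|w'|)A(r)\,dr .$$

*Proof.* Fix $x$ and put
$$H(r,y)=-\log\int\exp\Big(r\langle y,x'-x\rangle-\frac{r^2}2\|x'-x\|^2\Big)p_1(dx').$$
The normalized integrand is the posterior given $W_r=rx+y$.

We first check integrability. Under this posterior, $\exp(\|y+r(x-x')\|^2/2)$ has mean $\exp(H+\|y\|^2/2)$. By Jensen's inequality,
$$0\le H+\|y\|^2/2\le\|y\|^2+r^2\mathbb E\|x-X\|^2 .$$
Hence all posterior moments, and so $H$ and its derivatives, grow at most polynomially in $y$, locally uniformly in $r>0$. This justifies the operations below.

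With $\nabla$ acting on $y$, differentiation gives
$$\nabla H=r(x-m_r),\qquad\nabla^2H=-r^2\Sigma_r,$$
$$\partial_rH=\langle y,x-m_r\rangle+r\operatorname{tr}\Sigma_r+r\|x-m_r\|^2 .$$
Let $\mathsf N=y\cdot\nabla-\Delta$, which multiplies the Hermite component of degree $n$ by $n$. The three formulas combine to give
$$\|x-m_r\|^2=\partial_r(H/r)+r^{-2}(1-\mathsf N)H.\tag{5}$$
Integrating against $w$, and by parts in the first term, we obtain
$$G_n=-\int\big(rw'+(n-1)w\big)\,r^{-2}H_n\,dr .$$

The first two claims are the cases $n=1,2$, because $\mathbb E[NH]=\mathbb E\nabla H$ and $\mathbb E[(\|N\|^2-d)H]=\mathbb E\Delta H$. The first claim gives $\|G_1\|_2\le\int|w'|$. For $n\ge2$,
$$|rw'+(n-1)w|\le(|w|+r|w'|)\sqrt{n(n-1)}.$$
Also $\sum_nn(n-1)\|H_n\|_2^2=\mathbb E\|\nabla^2H\|_F^2=r^4A(r)^2$. Minkowski's integral inequality proves the last claim. ∎

## A.3 The Density of a Subspace Coupling

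Define
$$f_*(x,y)=1+\langle\beta(x),y\rangle+\tfrac12\theta(x)(\|y\|^2-d).$$
Lemma A.1(a) gives $\|f_*-1\|_4\le C\delta$.

**Lemma A.3.** *If $\delta\log^2d\le c$, there is a function $f$ with values in $[\frac12,\frac32]$ such that*
$$\|\pi-f\pi^{\rm ind}\|_{\rm TV}\le Cd^{-25},\qquad\|f-f_*\|_4\le C\delta^2 .$$

*Proof.* Let $K=800k\log d$ and $\Omega=\{\|Z\|^2\le K\}$. By (3), $\mathbb P(\Omega^c)\le2d^{-100}$. Define the sub-probability measure $\nu_x=\mathbb P(e\in\cdot\,,\Omega\mid X=x)$.

*Step 1: harmonic components.* For a polynomial $F$, put $\mathcal WF(y)=\mathbb EF(y+iN)$. This map sends $y^\alpha$ to the Hermite polynomial $\mathrm{He}_\alpha$. It is therefore an isometry into $L^2(\gamma_d)$ for the rotation-invariant norm $|F|_\circ^2=\sum_\alpha\alpha!F_\alpha^2$.

Given $U$, the vector $P_U^\perp(\epsilon+iN)$ is independent of $U^\top N$. Its law is invariant under multiplication by complex numbers of modulus one, so it averages out of every polynomial. Thus, with an independent $N'\sim\gamma_k$ and $\zeta=Z+iN'$,
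$$\int\mathcal WF\,d\nu_x=\mathbb E[1_\Omega F(U\zeta)\mid X=x].\tag{6}$$

Let $\mathcal H_l$ be the space of homogeneous harmonic polynomials of degree $l$. We use two standard facts:

- $\mathcal H_l$ is irreducible under $O(d)$, and its dimension is at least $\binom{d+l-2}{l}\ge(d-1)^l/l!$.
- The homogeneous polynomials of degree $n$ are the orthogonal sum of the spaces $\|y\|^{2j}\mathcal H_l$ with $l+2j=n$.

Take $F=\|y\|^{2j}h$ with $h\in\mathcal H_l$. Multiplication by $\|y\|^2$ is adjoint to $\Delta$, so
$$|F|_\circ^2=|h|_\circ^2\prod_{i=1}^j2i(d+2l+2i-2)\ge d^j|h|_\circ^2 .$$

The restriction map $h\mapsto h\circ U$ is a contraction of rank at most $\binom{k+l-1}l\le k^l$. Hence the invariant quadratic form $h\mapsto\mathbb E|h\circ U|_\circ^2$ has trace at most $k^l$. By irreducibility it is a multiple of $|h|_\circ^2$, so
$$\mathbb E|h\circ U|_\circ^2\le\frac{k^l\,l!}{(d-1)^l}\,|h|_\circ^2 .$$
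Finally, Cauchy–Schwarz over monomials gives $|F(U\zeta)|\le\|\zeta\|^n|h\circ U|_\circ/\sqrt{l!}$.

Let $f_{l,j}(x,\cdot)$ be the element of $\mathcal W(\|y\|^{2j}\mathcal H_l)$ that represents integration against $\nu_x$ on that space. Put $s=l+j$, so that $n+l=2s$. The frame is Haar given $X$. Hence (6), Cauchy–Schwarz and the last three bounds give
$$\|f_{l,j}(x,\cdot)\|_{L^2(\gamma_d)}^2\le\mathbb E[1_\Omega\|\zeta\|^{2n}\mid X=x]\,\frac{k^l}{(d-1)^s}.\tag{7}$$
No independence between $Z$ and $U$ was used.

*Step 2: degrees $n\le2K$.* By Minkowski's inequality, the expectation in (7) is at most $(K+k+2n)^n\le(6K)^n$. Gaussian hypercontractivity bounds the $L^Q$ norm of a degree-$n$ Hermite component by $(Q-1)^{n/2}$ times its $L^2$ norm (Janson, 1997, Chapter 5). Since $n\le2s$,
$$\|f_{l,j}\|_Q\le(CQ\,\delta\log d)^s\qquad(Q\ge2).\tag{8}$$

Let $\tilde f=1+\sum_{1\le l+2j\le2K}f_{l,j}$, and let $f$ be $\tilde f$ clipped to $[\frac12,\frac32]$. There are at most $s+1$ terms for each $s$. With $Q=100\log d$ and $c$ small, (8) gives $\|\tilde f-1\|_Q\le1/6$. Therefore
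$$\|f-\tilde f\|_4^4\le\mathbb E|2(\tilde f-1)|^Q\le d^{-100}.\tag{9}$$

We now compare $\tilde f$ with $f_*$ in $L^4$.

- By (8), the terms with $s\ge4$ total at most $C(\delta\log d)^4\le C\delta^2$.
- For $s\in\{2,3\}$ we have $n\le6$. Hypercontractivity, (7) and (3) give $\|f_{l,j}\|_4^2\le Ck^{n+l}/d^s=C\delta^{2s}$.
- The terms with $s=1$ are
$$\langle\mathbb E[1_\Omega UZ\mid X=x],y\rangle\quad\text{and}\quad\mathbb E[1_\Omega(\|Z\|^2-k)\mid X=x]\,\frac{\|y\|^2-d}{2d}.$$
Without $1_\Omega$, they sum to $f_*-1$. The difference has norm at most $Ck\,\mathbb P(\Omega^c)^{1/8}\le C\delta^2$.

Together with (9), this proves $\|f-f_*\|_4\le C\delta^2$.

*Step 3: degrees $n>2K$.* Put $f_n=\sum_{l+2j=n}f_{l,j}$ and $t_n(z)=\mathbb E(z+iN')^{\otimes n}/\sqrt{n!}$. Applying (6) to monomials gives
$$\|f_n(x,\cdot)\|_{L^2(\gamma_d)}=\big\|\mathbb E[1_\Omega U^{\otimes n}t_n(Z)\mid X=x]\big\| .$$
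The one-dimensional inequality $|\mathrm{He}_n(z)|\le\sqrt{n!}\exp(z^2/4)$ (Indritz, 1961) implies
$$\|t_n(z)\|^2=\sum_{|\alpha|=n}\frac{\mathrm{He}_\alpha(z)^2}{\alpha!}\le\binom{n+k-1}n\exp(\|z\|^2/2).$$

Expand the squared norm of $f_n$ using a conditionally independent copy $(U',Z')$. With $\rho=\|U^\top U'\|_{\rm op}$, we get
$$\begin{aligned}\sum_{n>2K}\|f_n(x,\cdot)\|^2_{L^2(\gamma_d)}&\le\exp(K/2)\,\mathbb E\sum_{n>2K}\binom{n+k-1}n\rho^n\\&\le\exp(K/2)\,\mathbb E\big[\rho^K(1-\sqrt\rho)^{-k}\big].\end{aligned}\tag{10}$$

Let $D=\det(U'^\top P_U^\perp U')$, so that $D\le1-\rho^2$. This is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}(\frac{d-k-i+1}2,\frac k2)$ variables, $i=1,\dots,k$ (Anderson, 2003, Section 8.4).

Put $b=\lfloor d/8\rfloor$. Each first parameter $\alpha_i$ is at least $2b$. The moment of order $-b$ of the $i$th factor is therefore
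$$\prod_{j=1}^b\Big(1+\frac{k/2}{\alpha_i-j}\Big)\le\exp(k/2).$$
Thus $\mathbb ED^{-b}\le\exp(k^2/2)$.

On $\{\rho\le1/4\}$, the last integrand in (10) is at most $2^k4^{-K}$. On the complement it is at most
$$4^k(1-\rho^2)^{-k}\le4^k(15/16)^{b-k}D^{-b}.$$
Since $K+k^2\le Ccd$, for small $c$ the right side of (10) is at most
$$\exp(-K/2)+\exp(-d/200)\le Cd^{-100}.$$

*Step 4: total variation.* The series $\sum_nf_n(x,\cdot)$ converges in $L^2(\gamma_d)$. The signed measure with this density has the same moments as $\nu_x$. Both have all exponential moments, so they coincide. Its constant term is $\mathbb P(\Omega\mid X=x)$. Consequently,
$$\|\pi-f\pi^{\rm ind}\|_{\rm TV}\le2\mathbb P(\Omega^c)+Cd^{-50}+\|f-\tilde f\|_1\le Cd^{-25}.\qquad∎$$

## A.4 Proof of Theorem 1

For a finite measure $\mu$ on pairs $(y,x)$, extend (1) by
$$\mathcal E^\mu(r)=\inf_\psi\int\|x-\psi(rx+y)\|^2d\mu=r^{-2}\inf_\psi\int\|y-\psi(rx+y)\|^2d\mu .$$

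**Lemma A.4.** *Suppose $\|\mu-\mu'\|_{\rm TV}\le\eta$, and that $\|y\|^4$ has integral at most $L$ under both measures. Then $|\mathcal E^\mu(r)-\mathcal E^{\mu'}(r)|\le5\sqrt{L\eta}/r^2$.*

*Proof.* Take the conditional mean of $y$ given $rx+y$ under $\mu'$, and set it to zero where its norm exceeds $R$. This raises its $\mu'$-loss by at most $L/R^2$. Passing from $\mu'$ to $\mu$ adds at most $2\sqrt{L\eta}+2R^2\eta$. Choose $R^2=\sqrt{L/\eta}$, then exchange the measures. ∎

*Proof of Theorem 1.* By linearity, assume $\|q\|_*=1$. We must bound the error by $Cp\delta^2\sqrt{\log d}$. Note that $p\delta^2\ge d^{-2}$.

*Step 1: restrict the noise levels.* Put $r_0=d^{-2}$ and $r_1=d^3$. Choose a $C^1$ cutoff $0\le\chi\le1$ that equals $1$ on $[r_0,r_1]$, is supported in $[r_0/2,2r_1]$, and satisfies $r|\chi'|\le C$. We replace $w$ by $\chi w$. The discarded weight $v=(1-\chi)w$ satisfies $|v|+r|v'|\le C$ and $\int|v'|\le C$.

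By (1), each floor changes by at most $r_0+Cd/r_1\le Cd^{-2}$.

The change in $\Gamma_q$ is
$$\int_0^{r_0}v'\,(\kappa(r)-\kappa(0))\,dr+\int_{r_1}^\infty v'\kappa\,dr .$$
Lemma A.1 gives $|\kappa(r)-\kappa(0)|\le\|\beta\|_4\|m_r\|_{4/3}\le C\delta\sqrt r$. Also $|\kappa(r)|\le C\delta\sqrt d/r$ by (1). This change is thus at most $C\delta/d\le C\delta^2$.

By Lemma A.1(a,b), the change in $\Theta_q$ is at most $C\frac kd(d^{1/4}\sqrt{r_0}+d/r_1)\le C\delta^2$.

From now on $w$ denotes the truncated weight. Cauchy–Schwarz and Lemma A.1(c) give the first bound below, and Lemma A.2 then gives the second:
$$\int_{r_0/2}^{2r_1}A(r)\,dr\le C\sqrt{\log d},\qquad\|G-G_0\|_2\le C\sqrt{\log d}.\tag{11}$$
Since $X-m_r=(\mathbb E[N\mid W_r]-N)/r$, we also have $\|G\|_2\le Cd/r_0=Cd^3$.

*Step 2: pass to a bounded density.* Take $f$ from Lemma A.3, and put $f^{(p)}=1+p(f-1)$ and $\mu=f^{(p)}\pi^{\rm ind}$. Apply Lemma A.4 with $L=Cd^2$ and $\eta=Cd^{-25}$. It gives
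$$\int w\,|\mathcal E^{\pi_p}-\mathcal E^\mu|\,dr\le Cd^{-9}.$$

*Step 3: use the Baseline denoiser.* Completing the square gives
$$\mathcal E^\mu(r)=\mathbb E\big[f^{(p)}\|X-m_r\|^2\big]-\mathbb E\,\frac{\|\mathbb E[(f^{(p)}-1)(X-m_r)\mid W_r]\|^2}{\mathbb E[f^{(p)}\mid W_r]} .$$
The denominator is at least $1/2$. The numerator is at most $p^2\|\Sigma_r\|_{\rm op}\,\mathbb E[(f-1)^2\mid W_r]$. Hence the subtracted term is at most
$$2p^2A(r)\|f-1\|_4^2\le Cp^2\delta^2A(r).$$
By (11),
$$\Big|\int w\,\mathcal E^\mu\,dr-\int w\,\mathcal E\,dr-p\,\mathbb E[(f-1)G]\Big|\le Cp^2\delta^2\sqrt{\log d}.$$

*Step 4: evaluate the linear term.* Lemma A.2 gives exactly
$$\mathbb E[(f_*-1)G]=-\Gamma_q+\Theta_q$$
for the truncated weight. By Lemma A.3 and (11),
$$|\mathbb E[(f-f_*)(G-G_0)]|\le C\delta^2\sqrt{\log d}.$$

It remains to treat $G_0$. Put $\bar f(x)=\mathbb Ef(x,N)$. The data marginal of $\pi$ is $p_1$, so $\|\bar f-1\|_1\le Cd^{-25}$. Since $f$ is bounded, $\|\bar f-1\|_2\le Cd^{-12}$. Therefore
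$$|\mathbb E[(f-f_*)G_0]|=|\mathbb E[(\bar f-1)G_0]|\le Cd^{-9}.$$
Adding the errors proves (4). ∎

## A.5 Proof of Theorem 2

Write $u=u_1$ and $V=u^\top X$, and let $F_u$ be the cdf of $V$ given $u$. Draw $\tau$ uniformly from $[F_u(V-),F_u(V)]$. Then $\tau$ is uniform on $(0,1)$ given $u$. We can realize the first code as
$$Z_1=g_R,\qquad R=1+\#\{1\le i<M:\tau_i<\tau\},\tag{12}$$
where the $\tau_i$ are fresh independent uniforms. For $M=\infty$, take $Z_1=\Phi^{-1}(\tau)$. The slices are exchangeable, so
$$\beta(X)=k\,\mathbb E[uZ_1\mid X],\qquad\theta(X)=\tfrac kd\,\mathbb E[Z_1^2-1\mid X].$$
By Theorem 1, $\mathcal G_q=p(\Gamma_q-\Theta_q+o(\delta))$.

*Bounds on $\bar C_M$.* Cauchy–Schwarz gives $\bar C_M\le\sigma$. For the lower bound, put $\hat\tau=\Phi(Z_1)$. The function $\Phi^{-1}(s)-\sqrt{2\pi}(s-\frac12)$ is nondecreasing. Given $u$, its value at $\hat\tau$ is centered and stochastically increasing in $V$. It therefore has nonnegative covariance with $V$.

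With $V'=u^\top X'$, (12) gives
$$\mathbb E[\hat\tau-\tfrac12\mid u,V]=\tfrac12(1-\tfrac1M)\,\mathbb E[\operatorname{sign}(V-V')\mid u,V].$$
Using $\mathbb E|u^\top v|\ge\sqrt{2/(\pi d)}\,\|v\|$, we obtain
$$\bar C_M\ge\frac{\sqrt{2\pi}}4\Big(1-\frac1M\Big)\mathbb E|V-V'|\ge\frac{\mathbb E\|X-X'\|}{4\sqrt d}\ge\frac{a\sigma}4 .$$

*Proof of (a).* Let $J=\int_0^\infty\mathbb E[\operatorname{tr}\Sigma_r\mid X]\,dr$. Then $\|J\|_1=\lambda\sqrt d$. Splitting the integral at $r=\sqrt d$ and using Lemma A.1(b) gives $\|J\|_{8/7}\le C\sqrt d$. By Hölder's inequality,
$$|\Theta_q|\le\|q\|_*\|\theta\|_{16}\|J\|_1^{1/2}\|J\|_{8/7}^{1/2}\le C\|q\|_*\,\delta\sqrt\lambda=o(\delta).$$
Since $\Gamma_1=k\bar C_M$, the formula for $\mathcal G_1$ follows.

By (12), $\beta(x)=k\,\mathbb E_u[u\,\varphi_u(u^\top x)]$ with each $\varphi_u$ nondecreasing. Hence $\langle\beta(x)-\beta(x'),x-x'\rangle\ge0$. Applying this to two conditionally independent posterior samples shows that $\kappa(r)\ge0$. For nondecreasing $q$, it follows that $\Gamma_q\ge q(0)k\bar C_M$.

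For the entropy criterion, we use the I-MMSE identity $I(X;W_r)=\int_0^rs\,\mathcal E(s)\,ds$ (Guo et al., 2005). Since $\mathcal E$ is nonincreasing,
$$\tfrac12r^2\mathcal E(r)\le I(X;W_r)\le\varepsilon^2d+I(X;W_r\mid\tilde X)\le\varepsilon^2d+\tfrac12r^2\varepsilon^2 .$$
Together with (1), this gives
$$\mathcal E(r)\le\min(1,2\varepsilon^2d/r^2)+\min(\varepsilon^2,d/r^2).$$
The right side integrates to $(2\sqrt2+2)\varepsilon\sqrt d\le5\varepsilon\sqrt d$.

*Proof of (b).* The hypotheses imply that $(u^\top X,u^\top X')/\sigma$ converges in law to $\gamma_2$. Hence the first two moments of $F_u(\sigma v)$ tend to $\Phi(v)$ and $\Phi(v)^2$. By monotonicity, $\sup_v|F_u(\sigma v)-\Phi(v)|\to0$ in probability.

Let $\hat X=X/\|X\|$, with an arbitrary unit vector when $X=0$. Let $\tau^*$ be the cdf of one coordinate of $u$, evaluated at $u^\top\hat X$. Then $\tau^*$ is uniform and independent of $X$, and $\tau-\tau^*\to0$ in probability. Define $Z^*$ as in (12), with $\tau^*$ in place of $\tau$ and the same $\tau_i$.

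We claim that $Z_1-Z^*\to0$ in $L^{16}$. By passing to subsequences, we may assume that $M$ is a finite constant or tends to infinity. In the first case, $\mathbb P(Z_1\ne Z^*)\le M\,\mathbb E|\tau-\tau^*|\to0$. In the second, both codes differ from $\Phi^{-1}(\tau)$ by $o(1)$ in probability. The codes are uniformly sub-Gaussian, which proves the claim.

We have $\mathbb E[(Z^*)^2\mid X]=s_M$, so
$$\big\|\theta-\tfrac kd(s_M-1)\big\|_8=o(k/d).$$
By rotational symmetry, $\mathbb E[uZ^*\mid X]=b_d\hat X$ for a constant $b_d$ with $|b_d|\le d^{-1/2}$. The coordinates of $\sqrt d\,u$ are orthonormal given $X$, so Bessel's inequality gives
$$\|\beta-kb_d\hat X\|_2\le\delta\|Z_1-Z^*\|_2=o(\delta).$$
Also $\|X-\hat X\|_2\to0$, because $\|X\|\to1$ in probability and $\mathbb E\|X\|^2=1$. Pairing with $X$ shows that $kb_d=k\bar C_M+o(\delta)$. Hence $\|\beta-k\bar C_MX\|_2=o(\delta)$, and
$$\kappa(r)=k\bar C_M\,\mathcal E(r)+o(\delta)\quad\text{uniformly in }r.$$

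Using $\|J\|_{8/7}\le C\sqrt d$ for the radial error and integrating by parts,
$$\Gamma_q-\Theta_q=k\bar C_M\int w\,(-d\mathcal E)+\frac{k(1-s_M)}{2d}\int rw\,(-d\mathcal E)+o(\delta).$$
Here $-d\mathcal E$ is a probability measure, and the second term is nonnegative. For $q=1$ the second integral equals $\lambda d\sigma$. Both assertions follow.

*Proof of (c).* Norm balancing preserves $\beta$ and makes $\theta=0$. Apply Theorem 1 at rank $k+k'=O(k)$, together with the bounds on $\Gamma_q$ from (a). ∎

## A.6 Proof of Theorem 3

*Proof of (a).* Write $X=S\xi$, where $\xi\sim\gamma_d$ is independent of $S$. Here $S=1$ with probability $\varepsilon$, and $S=\varepsilon^2$ otherwise. Put $\xi_1=u_1^\top\xi$. The law of $(S,\xi_1,Z_1)$ depends on neither $d$ nor $k$, and $\Gamma_1=k\,\mathbb E[S\xi_1Z_1]$.

To find $\Theta_1$, fix $r>0$ and put $v_r=S^2/(1+r^2S^2)$. Given $(S,W_r)$, the law of $X$ is $\mathcal N(rv_rW_r,v_rI_d)$. Hence
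$$\frac{\operatorname{tr}\Sigma_r}d=\mathbb E[v_r\mid W_r]+r^2\operatorname{Var}(v_r\mid W_r)\frac{\|W_r\|^2}d .$$
Since $\|W_r\|^2/d\to1+r^2S^2$, the posterior of $S$ concentrates on its true value. Thus $\operatorname{tr}\Sigma_r/d-v_r\to0$ in probability.

The trace is at most both $\mathbb E[\|X\|^2\mid W_r]$ and $r^{-2}\mathbb E[\|N\|^2\mid W_r]$. So $\|\operatorname{tr}\Sigma_r/d\|_4\le C\min(1,r^{-2})$, and the convergence holds in $L^2$ with a bound that is integrable in $r$.

Now $Z_1$ and $S$ are conditionally independent given $X$, and $\int_0^\infty v_r\,dr=\pi S/2$. Therefore $\Theta_1/k\to\frac\pi4\mathbb E[S(Z_1^2-1)]$. Theorem 1 yields
$$\frac{\mathcal G_1}{pk}\longrightarrow\mathbb E\Big[S\Big(\xi_1Z_1-\frac\pi4(Z_1^2-1)\Big)\Big].\tag{13}$$

We show that (13) is negative for small $\varepsilon$. The event $S=\varepsilon^2$ contributes $O(\varepsilon^2)$, because $\mathbb EZ_1^2\le1$.

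Suppose first that $M$ is finite, and condition on $S=1$. As $\varepsilon\to0$, the other $M-1$ projections tend to zero in probability. Hence $Z_1\to g_M\operatorname{sign}\xi_1$, and (13) equals
$$\varepsilon\Big(\sqrt{2/\pi}\;g_M-\frac\pi4(g_M^2-1)+o(1)\Big).$$
The leading coefficient is negative when $g_M\ge1.64$. For $M\ge10$ we have $g_M\ge\Phi^{-1}(0.95)>1.64$.

For $M=\infty$, put $z_\varepsilon^2=\mathbb E[Z_1^2\mid S=1]$. Given $S=1$, we have $|Z_1|\to\infty$ almost surely as $\varepsilon\to0$, so $z_\varepsilon\to\infty$. Then (13) is at most
$$\varepsilon\Big(z_\varepsilon-\frac\pi4(z_\varepsilon^2-1)\Big)+O(\varepsilon^2),$$
which is negative for small $\varepsilon$.

*Proof of (b).* Here $\mathcal E(r)=1/(1+r^2)$. Hence $\lambda=\pi/(2\sqrt d)$ and $\mathcal G_1\le\mathcal L_1(\pi^{\rm ind})=\pi/2$. The lower bound on $\bar C_M$ in Section A.5 does not involve $k$, and gives $\bar C_M\ge1/(6\sqrt d)$. For $k\ge20\sqrt d$, it follows that $\frac12k\bar C_M\ge5/3>\pi/2$. ∎
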